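# Which $f$-GANs Are Bregman Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock *et al.* wrote the $f$-GAN objective on a deformed exponential family as a Bregman divergence between parameters. Their identity needs an escort, a penalty, and a function $f$ that changes with the generator. Which *fixed* $f$ can do without escort and penalty, on at least one statistical model?

We show that the answer depends on two numbers, $\alpha$ and $\Delta$, computed from the derivatives of $f$ at $1$ up to order four. If $\Delta\le0$, the $f$-divergence is a Bregman divergence on no regular model. If $\Delta>0$, it is one on some model of every dimension. If $\Delta>1/9$ and $\alpha\neq0$, it locally equals *any* prescribed analytic Bregman divergence on a suitable model. Both thresholds are sharp. For example, the $\alpha$-divergence can be a squared Euclidean distance if and only if $|\alpha|>1/3$. The original GAN lies on the negative side, and we find the exact order of the smallest penalty it needs.

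## 1 Introduction

In the $f$-GAN game [7, 14], an unrestricted discriminator leaves the generator with the task of minimizing an $f$-divergence $I_f$. For the Kullback-Leibler (KL) divergence on an exponential family, this loss is a Bregman divergence $D$ between parameters. Nock *et al.* [13] extended the correspondence to deformed exponential families, in the form

$$\boxed{f\text{-GAN}(P,\ \mathrm{escort}(Q))=D(\theta\|\vartheta)+\mathrm{Penalty}(Q)}\tag{1}$$

The convex function on the left is $-\log_{\chi_{\tilde Q(x)}}$, which in general varies with the observation $x$ and with the generator. In training, however, $f$ is fixed beforehand. We therefore turn the problem around. Given $f$, and complete freedom to choose the model, can we have

$$\boxed{I_f(P_\theta\|P_\vartheta)=D(\theta\|\vartheta)}\tag{2}$$

for all $\theta,\vartheta$ in an open set? If not, how large must the penalty be?

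Earlier work fixes the model first. On the whole simplex, the only $f$-divergences that are Bregman in the probabilities are multiples of KL [1, 9]. Once normalization is dropped, $\alpha$-divergences are Bregman in power coordinates [1]. KL satisfies (2) on exponential and mixture families [2]. On $q$-exponential families, $\alpha$-divergences satisfy it up to a conformal factor [3]. That factor is sometimes constant: on the Cauchy location family, $\chi^2$ is a squared Euclidean distance [12]. The closest result in which the model is free is Lê's embedding theorem [10]. It prescribes the Fisher metric and the cubic tensor, hence a divergence up to third order along the diagonal. Identity (2) involves all orders, and to our knowledge the functions $f$ that admit it have not been determined.

**Our first contribution** determines them:

$$\boxed{\text{(2) holds on some regular model}\iff 9f''(1)+16f'''(1)+4f''''(1)>0}\tag{3}$$

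A second threshold decides whether all Bregman divergences occur.

**Our second contribution** is the existence theorem behind (3). When the inequality holds, Taylor coefficients of degree five and above create no obstruction. An exact identity between functions then follows from a condition in finite dimension.

**Our last contribution** returns to (1). Every $f$ admits such an identity with a *constant* penalty, if a suitable second family stands in for the escort. For the original GAN on a parameter cube of radius $r$, the least penalty has order $r^3$ or $r^4$, depending on $D$.

Section 2 gives definitions, Section 3 states the classification, Section 4 draws consequences for GANs and Section 5 concludes. All proofs are in the Appendix.

## 2 Definitions

Throughout, $f:(0,\infty)\to\mathbb R$ is convex and real-analytic near $1$, with $f(1)=0$ and $f''(1)>0$. We also assume $|f(z)|\le K(z^K+z^{-K})$ for some $K$. We identify distributions with their densities, and from now on write $s,t\in\mathbb R^d$ for parameters.

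**Definition 1.** The $f$-divergence is $I_f(P\|Q)=\int Qf(P/Q)\,\mathrm d\mu$, with the usual limits where densities vanish. A *potential* is a real-analytic function $C$ near $0\in\mathbb R^d$ with positive definite Hessian. Its Bregman divergence is
$$D_C(s\|t)=C(s)-C(t)-(s-t)^\top\nabla C(t).$$

Adding a multiple of $z-1$ to $f$ does not change $I_f$, so we take $f'(1)=0$.

**Definition 2.** A family of positive densities $(P_s)_{s\in U}$, with $U\subseteq\mathbb R^d$ open, is a *regular model* if $s\mapsto\log P_s(\omega)$ is $C^5$ and the following holds. Near each $s_0\in U$, its partial derivatives of orders $1$ to $5$ are bounded by a function $H(\omega)$ with $\mathbb E_{P_{s_0}}e^{\varepsilon H}<\infty$ for some $\varepsilon>0$.

We say that $f$ *realizes* a function $D$ if some regular model on a neighborhood $U$ of $0$ satisfies $I_f(P_s\|P_t)=D(s,t)$ for all $s,t\in U$.

Regular exponential families, Student location families and smooth positive models on finite sets are all regular. Realization has to be local in general, since many $f$-divergences are bounded.

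Our two invariants are

$$\alpha=3+2\,\frac{f'''(1)}{f''(1)},\qquad \Delta=9+\frac{16f'''(1)+4f''''(1)}{f''(1)}.\tag{4}$$

The first is classical: it indexes the dual connections induced by $I_f$ [2, 5].

## 3 The Bregman divergences that a fixed $f$ can realize

**Four regimes.** Our main result holds in every dimension $d\ge1$.

**Theorem 3.**

1. *If $\Delta\le0$, then $f$ realizes $D_C$ for no potential $C$.*
2. *If $\Delta>0$ and $\alpha=0$, then $f$ realizes $D_C$ if and only if $C$ is quadratic.*
3. *If $0<\Delta\le1/9$ and $\alpha\ne0$, then $f$ realizes $D_C$ for some potentials $C$, but for no quadratic one.*
4. *If $\Delta>1/9$ and $\alpha\neq0$, then $f$ realizes $D_C$ for every potential $C$.*

(Proof in Appendix, Section C.) Table 1 applies the theorem to common losses.

| Divergence | $\alpha$ | $\Delta$ | Potentials realized |
|---|---|---|---|
| Original GAN (Jensen-Shannon) | $0$ | $-1$ | none |
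| Squared Hellinger | $0$ | $0$ | none |
| Jeffreys | $0$ | $1$ | the quadratic ones |
| $\alpha$-divergence, $0<\lvert\alpha\rvert\le1/3$ | $\alpha$ | $\alpha^2$ | some, none quadratic |
| $\alpha$-divergence, $\lvert\alpha\rvert>1/3$ | $\alpha$ | $\alpha^2$ | all |
| Pearson and Neyman $\chi^2$ | $\pm3$ | $9$ | all |

*Table 1. The $\alpha$-divergence has $f''(z)=z^{(\alpha-3)/2}$.*

**Remark.** The threshold $0$ comes from the coefficient of $s^2t^2$, which vanishes for a Bregman divergence. This is a curvature computation in the spirit of Efron [4], and Wong and Yang relate the same mixed derivative to the cross curvature of optimal transport [15]. The threshold $1/9$ is the additional cost of cancelling the antisymmetric quartic term.

**Four derivatives decide.** The harder part of Theorem 3 is that no further thresholds appear at higher orders. This fact is not specific to Bregman divergences. Let $k$ be the order of vanishing of $f(z)-zf(1/z)$ at $z=1$. It is odd or infinite, and $k=3$ exactly when $\alpha\ne0$.

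**Definition 4.** A function $D$, real-analytic near $(0,0)$, is *admissible* if $D(s,s)=0$ and $D(s,t)-D(t,s)=O(\|s-t\|_2^k)$. For $k=\infty$, the second condition means that $D$ is symmetric. The *jet* $j^mD$ is the Taylor polynomial of degree $m$ at $(0,0)$.

Let $\mathcal V$ be the finite-dimensional space of $4$-jets of admissible functions. Let $\mathcal T\subseteq\mathcal V$ be the convex set of $4$-jets of $I_f(P_s\|P_t)$, over positive analytic models on finite sets.

**Theorem 5.**

*(a) If $f$ realizes an analytic function $D$, then $j^4D\in\mathcal T$.*

*(b) If $\Delta>0$, $D$ is admissible and $j^4D$ lies in the interior of $\mathcal T$ in $\mathcal V$, then $f$ realizes $D$ by a model on a countable set.*

(Proof in Appendix, Section B.) As in Nash's embedding method [11], we add many small coordinates and correct the error repeatedly. The difficulty is that a new outcome always *adds* a nonnegative amount to $I_f$. When $\Delta>0$, we can nevertheless subtract any term of degree $n\ge5$, creating significant errors only in degrees far from $n$. A weighted norm makes those errors small.

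## 4 Consequences for the GAN game

### 4.1 Unbalanced real and fake examples

Suppose the logistic discriminator sees real examples with frequency $\tau\in(0,1)$. Up to an additive constant, the generator then minimizes a weighted Jensen-Shannon divergence [8], for which
$$f''(z)=\frac{\tau(1-\tau)}{z(\tau z+1-\tau)}.$$
Eq. (4) gives $\alpha=1-2\tau$ and $\Delta=1-8\tau(1-\tau)$, so Theorem 3 yields the following.

**Corollary 6.** *The logistic GAN loss realizes some Bregman divergence if and only if $\tau(1-\tau)<1/8$. It realizes all of them if and only if $\tau(1-\tau)<1/9$.*

### 4.2 Least squares from $\alpha$-divergences

For $\alpha$-divergences, the second threshold does not depend on regularity.

**Theorem 7.** *If $|\alpha|>1/3$, the $\alpha$-divergence realizes $\|s-t\|_2^2$ in every dimension. If $|\alpha|\le1/3$, there are no three distributions $P_0,P_1,P_2$ and no $c>0$ with $I_f(P_i\|P_j)=c(i-j)^2$ for all $i,j$.*

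(Proof in Appendix, Section D.)

### 4.3 The least penalty

We now allow a second family $(Q_t)$ in the role of the escort, and ask for

$$I_f(P_s\|Q_t)=D_C(s\|t)+J(t)\qquad\text{for all } s,t\in[-r,r]^d.\tag{5}$$

Taking $s=t$ shows that $J\ge0$. Let $J^*(r)$ be the infimum of $\sup_tJ(t)$ over all pairs of families satisfying (5), with no regularity required.

**Theorem 8.** *Fix a potential $C$ and let $r\to0$.*

*(a) For every $f$, eq. (5) has a solution with constant $J=O(r^3)$. If $\alpha\neq0$ or $\nabla^3C(0)=0$, it has one with constant $J=O(r^4)$.*

*(b) For the original GAN, $J^*(r)=\Theta(r^3)$ if $\nabla^3C(0)\neq0$, and $J^*(r)=\Theta(r^4)$ otherwise.*

(Proof in Appendix, Section E.) Hence no choice of model, signature or escort removes the penalty from the original GAN. A constant penalty does no harm, though, since the generator's optimum in (5) is then exactly $t=s$. We do not claim that the family built in (a) has the form $\chi(P_t)/Z$. The lower bounds cover all families, including these escorts.

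## 5 Conclusion

Whether an $f$-GAN loss can be exactly a Bregman divergence is decided by three derivatives of $f$ at one point, those of orders two to four. KL is one of many losses that can, and the balanced logistic loss cannot.

Our existence results are local, and the models are built for the purpose. It remains open which identities hold on finite sample spaces or for a given architecture. Theorem 5 also leaves undecided the jets on the boundary of $\mathcal T$.

# Appendix on proofs

## A Notation and basic estimates

After multiplying $f$ and the target by a common constant, we assume $f''(1)=1/2$. The letter $K$ denotes constants. For a real power series $x$, let $|x|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. For $x$ in $d$ variables, put
$$\delta x=x(s)-x(t),\qquad \bar x=\tfrac12(x(s)+x(t)),$$
so that $\delta(xy)=\bar x\,\delta y+\bar y\,\delta x$.

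**Ensembles.** An *atom* is a power series $x$, convergent near $0$, with $x(0)=0$. With $\Phi(p,q)=qf(p/q)$, put
$$F(x)=\Phi\big((1+x(s))^2,(1+x(t))^2\big).$$
An *ensemble* is a finite or countable list of atoms $x_j$ with weights $w_j>0$. Its *mass* is $\sum w_j$, its *kernel* is $\sum w_jF(x_j)$, and its *defect* is $\sum w_j(2x_j+x_j^2)$. It is *balanced* if the defect is zero. All three quantities add when lists are joined.

A balanced ensemble of mass at most $1$ can be padded to mass $1$ with the zero atom. Then $P_s(j)=w_j(1+x_j(s))^2$ is a model whose $f$-divergence is the kernel. Every positive analytic model on a finite set arises in this way.

**Expansion.** Since $\Phi$ is homogeneous,

$$F(x)=\sum_{i\ge2}\psi_i\,(\delta x)^i(1+\bar x)^{2-i},\tag{6}$$

where
$$\sum_i\psi_i\zeta^i=\Phi\big((1+\tfrac\zeta2)^2,(1-\tfrac\zeta2)^2\big)=\sum_{m\ge2}\frac{f^{(m)}(1)}{m!}(2\zeta)^m\big(1-\tfrac\zeta2\big)^{2-2m}.$$
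Thus $\psi_2=1$, $\psi_3=\alpha/3$, $\psi_4=\Delta/12$ and $|\psi_i|\le K^i$. The terms of (6) with $i$ even are symmetric in $(s,t)$, and the others are antisymmetric. So $k$ is the least odd index with $\psi_k\ne0$.

We have $2\bar x\,\delta x=\delta(x^2)$ and $(\delta x)^4=4\,\delta x\,\delta(x^3)-3(\delta(x^2))^2$. For $x=\varepsilon a+\varepsilon^2b+\varepsilon^3(c-\Delta a^3/6)$, these identities give

$$F(x)=\varepsilon^2(\delta a)^2+\varepsilon^3\Big[2\,\delta a\,\delta b+\frac\alpha3(\delta a)^3\Big]+\varepsilon^4G+O(\varepsilon^5),\tag{7}$$

$$G=2\,\delta a\,\delta c+(\delta b)^2-\frac\Delta4(\delta(a^2))^2+\alpha(\delta a)^2\,\delta\Big(b-\frac{a^2}6\Big).\tag{8}$$

In particular, write the homogeneous parts of degrees $1,2,3$ of any atom as $a$, $b$, $c-\Delta a^3/6$. The three coefficients in (7) are then the parts of $F(x)$ of degrees $2,3,4$.

**Bricks.** A *short brick* is a product $\delta u_1\,\delta u_2$, and a *long brick* (if $k<\infty$) is a product $\delta u_1\cdots\delta u_k$, where the $u_i$ are nonconstant monomials. Let $\mathcal V_n$ be the span of the bricks of degree $n$. For $E\in\mathcal V_n$, let $|E|_*$ be the least sum of absolute coefficients in an expansion of $E$ in such bricks. For $E=\sum_nE_n$ with $E_n\in\mathcal V_n$, put $|E|_*=\sum_n|E_n|_*$. Convergence in this norm implies uniform convergence on $[-1,1]^{2d}$.

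**Lemma 9.**

*(a) A symmetric series $E$ with $E(s,s)=0$ is a combination of short bricks whose coefficients have total absolute value at most $|E|/2$.*

*(b) If $S$ is symmetric, then $|S\,\delta x_1\cdots\delta x_k|_*\le2|S|\prod_i|x_i|$.*

*(c) The homogeneous parts of an admissible $D$ satisfy $D_n\in\mathcal V_n$ and $|D_n|_*\le K_D^n$.*

*(d) The terms of order $m$ in $x$ in (6) have total norm at most $(K|x|)^m$, for both $|\cdot|$ and $|\cdot|_*$.*

*Proof.* (a) If $E=\sum e_{uv}u(s)v(t)$, then $\sum e_{uv}\,\delta u\,\delta v=E(s,s)+E(t,t)-2E(s,t)=-2E$.

(b) Apply (a) to $S\,\delta x_1\delta x_2$, and expand the other factors in monomials.

(c) Part (a) handles the symmetric part. Expand the antisymmetric part in $s+t$ and $s-t$. Only odd degrees $\ge k$ in $s-t$ occur, so it equals $\sum_\nu(s-t)^\nu S_\nu$, summed over multi-indices of degree $k$, with each $S_\nu$ symmetric and analytic. Apply (b) degree by degree.

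(d) These terms are $\psi_i\binom{2-i}{m-i}(\delta x)^i\bar x^{m-i}$ for $2\le i\le m$. The binomial coefficient is at most $2^m$ in absolute value. Use (a) for even $i$ and (b) for odd $i\ge k$. ∎

Bricks are admissible, so $\mathcal V=\mathcal V_2\oplus\mathcal V_3\oplus\mathcal V_4$. The lemma also shows that (7) holds in $|\cdot|_*$, uniformly for bounded $|a|,|b|,|c|$.

Fix $r_0\le1/2$ so small that, whenever $|x|\le r_0$, eq. (6) is valid on $[-1,1]^{2d}$ and both norms of $F(x)$ are at most $2(K|x|)^2\le1$. We call such atoms *small*.

**Lemma 10.** *An ensemble with defect $v$ can be balanced by adding one small atom of any weight $N\ge|v|/r_0$. This changes the kernel by $O(|v|^2/N)$ in $|\cdot|_*$.*

*Proof.* Take $x=\sqrt{1-v/N}-1$. Then $N(2x+x^2)=-v$ and $|x|\le|v|/N$. ∎

## B Proof of Theorem 5

### Part (a)

Let $h_s=\log(P_s/P_0)$, so that $D(s,t)=\mathbb E_{P_0}\Phi(e^{h_s},e^{h_t})$. We may assume $H\ge1$. Put $r=\|s\|_2+\|t\|_2$, and let $T_\omega$ be the $4$-jet of the integrand. Its coefficients of degree $m$ are $O(H^m)$.

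If $rH$ is below a small constant, Taylor's theorem bounds the remainder by $K(rH)^5$. Otherwise $|T_\omega(s,t)|\le K(rH)^5$, and the growth condition on $f$ bounds the integrand by $Ke^{KrH}$. In both cases the remainder is at most $K(rH)^5e^{KrH}$, whose expectation is $O(r^5)$. Hence $j^4D=\mathbb ET_\omega$.

Let $u_\omega$ be the $4$-jet of $e^{h_s}-1$. The same argument applied to $\mathbb Ee^{h_s}=1$ gives $\mathbb Eu_\omega=0$.

The mean of an integrable random vector in finite dimension lies in the convex hull of its values. So $(j^4D,0)=\sum_jw_j(T_{\omega_j},u_{\omega_j})$ for some finite convex combination. On the model $w_j(1+u_{\omega_j}(s))$, the $f$-divergence has jet $j^4D$. ∎

### Part (b)

Assume $\Delta>0$. Let $\Pi_n$ keep the homogeneous parts whose degrees lie in the *window* $[0.9n,1.1n]$.

**Lemma 11.** *For each $\eta>0$ there is $M$ with the following property. For every $n\ge5$ and every $E\in\mathcal V_n$ with $|E|_*\le1$, some finite balanced ensemble of small atoms, of mass at most $M$, has a kernel $A$ with $|\Pi_n(A-E)|_*\le\eta$.*

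*Proof.* Call a function *cheap* if it can be approximated in this sense for every $\eta$, without requiring balance, and with a mass bound independent of $n$ and of the monomials involved. Only its image under $\Pi_n$ matters. Nonnegative combinations of cheap functions, with bounded sum of coefficients, are cheap.

*Step 1: $(\delta x)^2$ is cheap for atoms with $|x|\le2$.* Use the atom $\varepsilon x$ with weight $\varepsilon^{-2}$. The error is $O(\varepsilon)$.

*Step 2: $-(\delta u)^2$ is cheap for every monomial $u$.* Put $m=2\deg u$. If $m$ is outside the window, the empty ensemble works. Otherwise $\deg u\ge3$, because $n\ge5$. Factor $u=yz$ into monomials with $\deg y=\lfloor\deg u/3\rfloor$. Then
$$m/10\le\deg y\le m/6,\qquad m/3\le\deg z\le2m/5.$$
The degrees $2\deg y$, $2\deg z$ and $4\deg y$ are at most $4m/5<0.9n$, while $4\deg z\ge4m/3>1.1n$. All four lie outside the window.

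In (7), take the four atoms with
$$a=\pm y\pm z,\qquad b=\tfrac12(y^2+z^2),\qquad c=0,$$
each with weight $\varepsilon^{-4}/4$. The coefficient of $\varepsilon^2$ averages to $(\delta y)^2+(\delta z)^2$, which $\Pi_n$ removes. The coefficient of $\varepsilon^3$ averages to zero. The average of $G$ has terms of orders $(4,0)$, $(2,2)$ and $(0,4)$ in $(y,z)$, and $\Pi_n$ keeps only those of order $(2,2)$.

Put $L=(\delta y)^2\delta(z^2)+(\delta z)^2\delta(y^2)$. The product rule for $\delta$ gives $L=2\,\delta y\,\delta z\,\delta(yz)$. The parts of order $(2,2)$ are therefore as follows.

| Term | Part of order $(2,2)$ |
|---|---|
| $(\delta b)^2$ | $\frac12\delta(y^2)\delta(z^2)$ |
| $(\delta(a^2))^2$ | $2\delta(y^2)\delta(z^2)+4(\delta u)^2$ |
| $(\delta a)^2\delta b$ | $L/2$ |
| $(\delta a)^2\delta(a^2)$ | $3L$ |

The terms with $\alpha$ in (8) cancel, and we obtain
$$\Pi_nA=\frac{1-\Delta}2\,\delta(y^2)\delta(z^2)-\Delta(\delta u)^2+O(\varepsilon).$$
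Since $\Pi_n(\delta(y^2\pm z^2))^2=\pm2\delta(y^2)\delta(z^2)$, Step 1 removes the first term. Dividing by $\Delta>0$ completes the step.

*Step 3: short bricks of either sign are cheap.* Indeed,
$$\pm2\,\delta u\,\delta v=(\delta(u\pm v))^2-(\delta u)^2-(\delta v)^2.$$
By Lemma 9(a), symmetric series that vanish on the diagonal and have bounded norm $|\cdot|$ are cheap as well.

*Step 4: long bricks of either sign are cheap.* Let $x$ be an atom with $|x|\le k$, and give $\varepsilon x$ the weight $\varepsilon^{-k}$. The antisymmetric part of the kernel is $\psi_k(\delta x)^k+O(\varepsilon)$. The symmetric part has norm at most $\varepsilon^{-k}$. Fix $\varepsilon$ in terms of $\eta$, and then cancel the symmetric part by Step 3.

As $k$ is odd, replacing $x$ by $-x$ shows that both $\pm(\delta x)^k$ are cheap. Finally, $k!\,\delta u_1\cdots\delta u_k$ is the average of $\sigma_1\cdots\sigma_k\,(\delta\sum_i\sigma_iu_i)^k$ over all signs $\sigma_i$.

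To conclude, $E$ is a convex combination of signed bricks, so it is cheap. The defect of an ensemble of small atoms has norm at most twice the mass. Lemma 10 thus restores balance with a weight independent of $n$ and $E$. ∎

Take $M\ge1$ from Lemma 11 with $\eta=1/8$. Choose $\gamma$ with $Me^{-\gamma/1000}\le1/8$, and define
$$\|E\|=\sum_ne^{\gamma\sqrt n}\,|E_n|_*.$$

**Lemma 12.** *If $E=\sum_{n\ge5}E_n$ and $\|E\|<\infty$, some balanced ensemble of small atoms, of mass at most $M\|E\|$, has a kernel $A$ with $\|A-E\|\le\|E\|/4$.*

*Proof.* By scaling and joining ensembles, it suffices to treat $E\in\mathcal V_n$ with $|E|_*=1$. Let $A'$ be the kernel given by Lemma 11, and note that $|A'|_*\le M$.

Put $\rho=e^{-\gamma/(2\sqrt n)}$. Replace each atom $x$ by $x(\rho\,\cdot)$, and multiply all weights by $\rho^{-n}$. Smallness and balance are preserved, and the mass is at most $Me^{\gamma\sqrt n/2}\le M\|E\|$. The new kernel satisfies $(A-E)_m=\rho^{m-n}(A'-E)_m$. Therefore
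$$\frac{\|A-E\|}{\|E\|}=\sum_m\exp\Big(-\frac{\gamma(\sqrt m-\sqrt n)^2}{2\sqrt n}\Big)\,|(A'-E)_m|_*.$$
The window contributes at most $1/8$. Outside it, $(\sqrt m-\sqrt n)^2\ge n/500$, so the remaining terms contribute at most $Me^{-\gamma/1000}\le1/8$. ∎

We can now finish the proof. For some $\kappa>1$, the jet $\kappa\,j^4D$ is the barycenter of a full-dimensional simplex with vertices in $\mathcal T$. So there are finitely many finite balanced ensembles of mass $1$, with kernels $A_i$, such that the jets $j^4A_i$ span $\mathcal V$ and
$$j^4D=\sum_i\lambda_i\,j^4A_i,\qquad\lambda_i>0,\qquad\sum_i\lambda_i<1.$$

Write $E^r(s,t)=E(rs,rt)$. For small $r$, the rescaled atoms $x(r\,\cdot)$ of these ensembles are small. By Lemma 9(c), the parts of $D^r$ and $A_i^r$ of degree at least $5$ have norm $\|\cdot\|$ of order $O(r^5)$.

Any $E\in\mathcal V$ equals $\sum\mu_i\,j^4A_i^r$ for some real $\mu_i$ with $\sum|\mu_i|\le Kr^{-4}\|E\|$. It follows that
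$$\Big\|E-\sum_i\mu_iA_i^r\Big\|=O(r)\,\|E\|\le\|E\|/4$$
for small $r$. Use this for degrees up to $4$, and Lemma 12 for the others. Every $E$ with $\|E\|<\infty$ can then be written as
$$E=\sum_i\mu_iA_i^r+A+E',\qquad\sum_i|\mu_i|\le Kr^{-4}\|E\|,\qquad\|E'\|\le\|E\|/4,$$
where $A$ is the kernel of a balanced ensemble of small atoms of mass at most $M\|E\|$.

Start from $E=D^r-\sum\lambda_iA_i^r$, whose norm is $O(r^5)$, and repeat the decomposition on each remainder. Summing the geometric series gives the exact identity
$$D^r=\sum_i(\lambda_i+\mu_i)A_i^r+A.$$
Here $\sum|\mu_i|=O(r)$, and $A$ is the kernel of a balanced ensemble of small atoms of mass $O(r^5)$. For small $r$, every $\lambda_i+\mu_i$ is positive and the total mass is below $1$.

Join these ensembles and pad to mass $1$. The model
$$P_s(j)=w_j\big(1+x_j(s/r)\big)^2,\qquad s\in(-r,r)^d,$$
has $f$-divergence $D$. Each $x_j$ is bounded by $1/2$ on the complex unit polydisc. Cauchy's estimates therefore bound the derivatives of $\log P_s(j)$ locally in $s$ and uniformly in $j$, so the model is regular. ∎

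## C Proof of Theorem 3

In dimension one, with variable $\theta$, we use coordinates with respect to the linearly independent quartics
$$\delta\theta\,\delta(\theta^3),\qquad(\delta(\theta^2))^2,\qquad(\delta\theta)^2\delta(\theta^2).$$
For real numbers $a,b,c$, apply (8) to $a\theta$, $b\theta^2$, $c\theta^3$. Together with $D_{\theta^4}=(s-t)^2(s^2+2st+3t^2)$, this gives

$$G=\Big(2ac,\ \ b^2-\frac\Delta4a^4,\ \ \alpha a^2\big(b-\frac{a^2}6\big)\Big),\qquad D_{\theta^4}=(2,0,-1).\tag{9}$$

### Obstructions

Suppose $f$ realizes $D_C$, and restrict the model to a line through $0$. Theorem 5(a) gives a finite balanced ensemble of mass $1$ with the same $4$-jet. Write its atoms as $a\theta+b\theta^2+\cdots$, and let $\mathbb E$ denote the weighted average.

In degree two, the kernel gives $\mathbb Ea^2=C''(0)/2>0$, and balance gives $\mathbb E(2b+a^2)=0$. Hence $\mathbb Eb<0$. The second coordinate in (9) yields
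$$\frac\Delta4\,\mathbb Ea^4=\mathbb Eb^2>0.$$
So $\Delta>0$, which proves case 1.

If $\alpha=0$, the cubic term in (7) is symmetric, whereas $D_{\theta^3}=(s-t)^2(s+2t)$ is not. So $C'''(0)=0$. The argument applies along every line through every point of $U$, so $C$ is quadratic. This is the obstruction in case 2.

If $\alpha\ne0$ and $C$ is quadratic, the third coordinate in (9) gives $\mathbb Ea^2b=\mathbb Ea^4/6$. Since $b-a^2/6$ has negative mean,
$$0<\mathbb E\Big(b-\frac{a^2}6\Big)^2=\Big(\frac\Delta4-\frac1{36}\Big)\mathbb Ea^4.$$
So $\Delta>1/9$, which is the obstruction in case 3.

### Constructions

For $m=2,3,4$, let $\mathcal T_m\subseteq\mathcal V_2\oplus\dots\oplus\mathcal V_m$ be the set of $m$-jets of kernels of finite balanced ensembles of mass at most $1$. It is convex and contains $0$, and $\mathcal T_4=\mathcal T$. Let $\mathcal K_m\subseteq\mathcal V_m$ be the closed convex cone generated by the degree-$m$ parts of $F(x)$, over polynomial atoms $x$.

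**Lemma 13.** *For every $f$ we have $\overline{\mathcal T_m}+\mathcal K_m\subseteq\overline{\mathcal T_m}$. Moreover, let $m\ge3$ and $E\in\mathcal V_2\oplus\dots\oplus\mathcal V_m$. If $j^{m-1}E\in\operatorname{int}\mathcal T_{m-1}$ and $B\in\operatorname{int}\mathcal K_m$, then $E+\lambda B\in\operatorname{int}\mathcal T_m$ for all large $\lambda$.*

*Proof.* By Lemma 10, each element of $\mathcal K_m$ is a limit of degree-$m$ parts of kernels of finite balanced ensembles. In such an ensemble, replace $x$ by $x(R\,\cdot)$ and multiply the weights by $R^{-m}$. The degree-$m$ part is unchanged, while the mass and the lower parts tend to $0$ as $R\to\infty$. The result can be joined to any ensemble of mass at most $1$ after shrinking the weights of the latter slightly. This proves the inclusion.

Next, choose a simplex in $\mathcal T_{m-1}$ with $j^{m-1}E$ in its interior, and lift its vertices to $\mathcal T_m$. Every $E'$ near $E$ is then a point of $\mathcal T_m$ plus a uniformly bounded $E''\in\mathcal V_m$. For large $\lambda$, all the sums $E''+\lambda B$ lie in $\mathcal K_m$, so $E'+\lambda B\in\overline{\mathcal T_m}$. In finite dimension, a convex set has the same interior as its closure. ∎

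When $\mathcal K_m=\mathcal V_m$, we may take $B=0$ in the lemma.

The cone $\mathcal K_2$ consists of the positive semidefinite forms in $s-t$, so the positive definite ones lie in $\operatorname{int}\mathcal T_2$. The cubic coefficient in (7) is odd in $a$, so $\mathcal K_3$ is a linear space. It contains $\delta a\,\delta b$ and $\alpha(\delta a)^3$ for all linear forms $a$ and quadratic forms $b$. By polarization, $\mathcal K_3=\mathcal V_3$. Hence, for every $f$,

$$E\in\mathcal V_2\oplus\mathcal V_3\ \text{ with }E_2\text{ positive definite}\quad\Longrightarrow\quad E\in\operatorname{int}\mathcal T_3.\tag{10}$$

**Cases 2 and 4.** We show that $\mathcal K_4=\mathcal V_4$. Here $a,b,c$ in (8) are forms of degrees $1,2,3$. Taking $a=0$ gives $(\delta b)^2\in\mathcal K_4$.

Now take $c=0$, with $b=0$ in case 2 and $b=a^2/6$ in case 4. Then $G$ equals $(\delta(a^2))^2$ times $-\Delta/4$ in case 2, and times $1/36-\Delta/4$ in case 4. Both factors are negative.

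The forms $b$ with $-(\delta b)^2\in\mathcal K_4$ make up a linear space, because
$$-(\delta b+\delta b')^2=(\delta b-\delta b')^2-2(\delta b)^2-2(\delta b')^2.$$
This space contains all squares $a^2$, hence all quadratic forms. So all products $\pm\delta b\,\delta b'$ lie in $\mathcal K_4$. Subtracting such products from (8) leaves $2\,\delta a\,\delta c+\alpha(\delta a)^2\delta b'$, with $a,b',c$ arbitrary. These give the remaining bricks of degree $4$, with both signs.

By (10) and Lemma 13, every jet in $\mathcal V$ with positive definite quadratic part lies in $\operatorname{int}\mathcal T$. The divergence $D_C$ is admissible if $C$ is quadratic, and for every $C$ if $k=3$. Theorem 5(b) now applies.

**Case 3.** First let $d=1$. By (9) with $a=1$, the cone $\mathcal K_4$ contains the image of
$$(w,b,c)\mapsto w\,\big(2c,\ b^2-\Delta/4,\ \alpha(b-1/6)\big),\qquad w>0.$$
At $b=-\sqrt\Delta/2$, $w=(1/6-b)^{-1}$ and $c=\alpha/w$, this map takes the value $\alpha D_{\theta^4}$ and has nonzero Jacobian. So $\alpha D_{\theta^4}\in\operatorname{int}\mathcal K_4$. By (10), Lemma 13 and Theorem 5(b), $f$ realizes the Bregman divergence of $C_1(\theta)=\theta^2+\lambda\alpha\theta^4$ for large $\lambda$.

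For general $d$, take $d$ disjoint copies of this model, each with probability $1/d$, and let the $i$-th copy depend on the $i$-th parameter. This realizes $D_C$ for $C(s)=\frac1d\sum_iC_1(s_i)$. ∎

## D Proof of Theorem 7

The first statement follows from case 4 of Theorem 3, since $\Delta=\alpha^2$.

For the second, exchanging the arguments of $I_f$ replaces $\alpha$ by $-\alpha$. We may thus assume $p=2/(1+\alpha)\in[2,3]$. With $y_i=P_i^{1/p}$, the divergence $I_f(P_i\|P_j)$ is a fixed positive multiple of
$$I_{ij}=1-\int y_i\,y_j^{p-1}\,\mathrm d\mu.$$

Put $m=(y_0+y_2)/2$, $h=|y_0-y_2|/2$ and $g(u)=(p-1)[(m+u)^{p-2}+(m-u)^{p-2}]$. By concavity of $y^{p-2}$, the function $g$ is nonincreasing on $[0,h]$. So, pointwise,
$$(y_0-y_2)(y_0^{p-1}-y_2^{p-1})=2h\int_0^hg(u)\,\mathrm du\le4\int_0^h(h-u)g(u)\,\mathrm du=\frac4p\,(y_0^p+y_2^p-2m^p).$$
If $P_0\ne P_2$, then $\|m\|_p<1$. Integrating, and then using the inequalities of Bernoulli and Hölder, we get
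$$I_{02}+I_{20}\le\frac8p\big(1-\|m\|_p^p\big)<8\big(1-\|m\|_p\big)\le4(I_{01}+I_{21}).$$
If $I_{ij}$ were a positive multiple of $(i-j)^2$, the two ends would be equal. ∎

## E Proof of Theorem 8

### Part (a)

Put $m=4$ if $\alpha\ne0$ or $\nabla^3C(0)=0$, and $m=3$ otherwise. Apply (10) to $2j^{m-1}D_C$ and halve the weights. This gives a finite balanced ensemble of mass at most $1/2$ whose kernel $A$ agrees with $D_C$ below degree $m$. So $E=D_C^r-A^r$ satisfies $|E|=O(r^m)$.

We correct this error with *triples* $(w,x,y)$, where $|x|$ and $|y|$ are small and constant terms are now allowed. A triple is an outcome with probability $w(1+x(s))^2$ under $P_s$ and $w(1+y(t))^2$ under $Q_t$. In the norm $|\cdot|$, its kernel is
$$w\big[(x(s)-y(t))^2+O((|x|+|y|)^3)\big].$$
A list of triples has two defects. As in Lemma 10, one further triple of large weight $N$ removes both, and changes the kernel by $O(1/N)$.

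Starting from the triple $(\varepsilon^{-2},\varepsilon x,\varepsilon y)$, we can therefore approximate $(x(s)-y(t))^2$ by the kernel of a balanced list. For $|x|,|y|\le2$, the mass needed depends only on the accuracy. Now, for monomials $u,v$, possibly constant,
$$\pm2u(s)v(t)=(u(s)\pm v(t))^2-u(s)^2-v(t)^2,\qquad\frac1{2\eta}-u^2=\frac{(1-\eta u^2)^2}{2\eta}-\frac\eta2u^4.$$
Fix a small $\eta>0$. It follows that, for some $M$, every $\pm u(s)v(t)$ plus a constant in $[0,M]$ is within $1/2$ of the kernel of a balanced list of mass at most $M$.

Apply this to each monomial of $E$, then to the remainder, and so on. In the limit, $E+J$ is exactly the kernel of a balanced list, where the constant $J$ and the mass are both at most $2M|E|=O(r^m)$.

Join this list to the ensemble for $A^r$, viewed as triples $(w,x,x)$. For small $r$, we can pad the mass to $1$. Undoing the rescaling gives (5). ∎

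### Part (b)

The upper bounds follow from (a). For the lower bounds we use the Hilbert space embedding of the Jensen-Shannon divergence [6], in the form
$$p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}=\int_{\mathbb R}\frac{\big|p^{1/2+\mathrm i\xi}-q^{1/2+\mathrm i\xi}\big|^2}{(1+4\xi^2)\cosh\pi\xi}\,\mathrm d\xi.$$
Both sides vanish to second order on $p=q$ and have mixed derivative $-1/(p+q)$, which verifies the formula. It extends to $pq=0$ by continuity. So the map $P\mapsto P^{1/2+\mathrm i\xi}$ sends distributions to a sphere of fixed radius $\varrho$, centered at the origin of a real Hilbert space, and the GAN divergence is the squared distance.

Suppose (5) holds, and let $\bar J=\sup J$. Choose a unit vector $e$, with $\kappa=\nabla^3C(0)[e,e,e]\ne0$ if possible. Put $h=r/3$. For $i=0,1,2,3$, let $x_i$ and $y_i$ be the images of $P_{ihe}$ and $Q_{ihe}$, and put $D_{ij}=D_C(ihe\|jhe)$. Then
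$$\|x_i-y_j\|^2=D_{ij}+J(jhe).$$
In particular, $z_i=y_i-x_i$ satisfies $\|z_i\|^2=J(ihe)\le\bar J$.

For $i=1,2$, let $X_i=x_{i-1}-2x_i+x_{i+1}$, and define $Y_i$ likewise. The quantity $D_{ij}+J(jhe)$ is a function of $i$ alone plus a function that is affine in $i$. Taking second differences in both indices therefore gives $\langle X_i,Y_i\rangle=0$. Hence

$$\|X_i\|\le\|X_i-Y_i\|\le4\sqrt{\bar J}.\tag{11}$$

*Order $r^4$.* On the sphere, $\|x_0-x_1\|^2+\|x_2-x_1\|^2=-2\langle X_1,x_1\rangle\le8\varrho\sqrt{\bar J}$. So
$$D_{01}\le\|x_0-y_1\|^2\le16\varrho\sqrt{\bar J}+2\bar J.$$
Since $D_{01}=\Theta(h^2)$, we get $\bar J=\Omega(r^4)$.

*Order $r^3$.* Expanding $\|x_i-x_j-z_j\|^2$ gives
$$D_{ij}-D_{ji}=-2\langle x_i-x_j,\ z_i+z_j\rangle.$$
By (11), $x_i-x_j=(i-j)(x_1-x_0)+O(\sqrt{\bar J})$. With $g_i=-2\langle x_1-x_0,z_i\rangle$, this yields, for $i\ne j$,
$$N_{ij}:=\frac{D_{ij}-D_{ji}}{i-j}=g_i+g_j+O(\bar J).$$
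Thus $N_{01}+N_{23}-N_{02}-N_{13}=O(\bar J)$, with an absolute constant. Taylor's formula gives $N_{ij}=-\kappa h^3(i-j)^2/6+O(h^4)$, so the same combination equals $\kappa h^3+O(h^4)$. If $\kappa\neq0$, then $\bar J=\Omega(r^3)$. ∎
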